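# The Order of a Regulator for Minimum-Phase Output-Feedback Systems Need Not Grow with the Relative Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many states an error-feedback regulator needs for minimum-phase nonlinear systems in output-feedback form with relative degree $r\ge2$. The uncertainty lies in a known compact set, and the inverse dynamics are input-to-state stable and locally exponentially stable. The steady-state input has $n\ge2$ distinct, nonvanishing harmonic modes, and its zeroing polynomial has $k\le n/2$ unknown affine parameters. The recent regulator of Wang, Guay, and Braatz for this class has order $2n+r$. We construct a smooth time-invariant regulator of order $n+k+2$, with one state on a circle, that achieves global regulation for every $r$. A version without a parameter estimator has order $2n+2$, and local exponential regulation is achieved with order $n+k+1$. Conversely, for every $n$, $k$, and $r$, we exhibit a plant for which every $C^1$ regulator of order at most $n+k$ fails from almost every initial state. The least order in the worst case is therefore exactly $n+k+1$ for local regulation and at most one larger for global regulation.

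## 1. Introduction

An output regulator must drive a tracking error to zero in the presence of references and disturbances produced by an exosystem. Its states usually serve two purposes. Some form an internal model of the steady-state input, which is unavoidable for both linear [3] and nonlinear [4] plants. The others compensate for the unmeasured derivatives of the error.

Several internal models are available when the frequencies are unknown. The canonical model is combined with a parameter estimator [5, 6], whereas the generic model [7] uses a larger linear filter and a static nonlinear mapping. For a steady-state input with $n$ nonvanishing modes, an explicit mapping on a filter of order $2n$ was given in [2]. Wang, Guay, and Braatz [1] recently extended that design to output-feedback systems of any relative degree $r$. They add an input-driven filter and apply backstepping, which gives a global regulator of order $2n+r$. All the global designs for this class that we know, including the adaptive ones [8, 9], contain a filter or an observer of order at least $r-1$.

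Less is known about the order that is necessary. Natarajan and Weiss [10] obtained local regulators of minimal order for plants that are already exponentially stable. For linear plants, generalized sampled-data holds [11] can replace an observer, and so can periodic gains under additional conditions [12]. Delayed measurements can do the same for certain minimum-phase nonlinear plants [13], at the price of an infinite-dimensional controller. These results leave open whether the term $r$ is needed for global regulation by a smooth finite-dimensional controller.

We show that it is not needed, and we determine the least order to within one state. We work under the minimum-phase and nondegeneracy assumptions of [1], in the form stated in Section 2, with $n,r\ge2$. Let $k\le n/2$ be the number of affine parameters in the zeroing polynomial of the steady-state input.

- Order $n+k+2$ suffices for global regulation (Theorem 1). Order $2n+2$ suffices without a parameter estimator (Corollary 1).
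- Order $n+k+1$ suffices for local exponential regulation (Theorem 2).
- For some plant in the class, no $C^1$ regulator of order at most $n+k$ works, even locally (Theorem 3).

The construction uses one scalar register that alternately reads the error and acts on the plant. While it acts, it does not read, so the regulator can differentiate its own correction $r-1$ times. This is a smooth form of the generalized hold [11], with a two-phase clock of the kind used by Branicky [14]. The main difficulty is that a nonlinear plant can escape to infinity while the register is not reading. We prevent this by interrupting the action and recording the effect of the interruption in a norm estimator, a device taken from [15]. Both the norm estimate and the gain are stored in the internal model, so they cost no states. The lower bound combines Sard's theorem with a nonlinear version of the trace obstruction familiar from periodic output feedback [12].

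Section 2 states the problem and derives the error dynamics. Section 3 contains the regulators and the lower bounds. Section 4 treats the Duffing benchmark, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\operatorname{col}$ stacks vectors, $\mathrm i$ is the imaginary unit, and $\mathbb T=\mathbb R/\mathbb Z$. Smooth means $C^\infty$, and $D^+$ is the upper right Dini derivative. For a signal $\varphi$ on $[t_0,t_1]$, we write $\|\varphi\|_c=\max_t \mathrm e^{c(t-t_0)}\|\varphi(t)\|$.

## 2. Problem Formulation and Assumptions

Consider the system

$$
\begin{aligned}
\dot z&=f(z,y,v,w), & \dot x&=A_cx+g(z,y,v,w)+B_cbu,\\
y&=x_1, & e&=y-h(v,w), \qquad \dot v=S(\sigma)v .
\end{aligned}\tag{1}
$$

Here $z\in\mathbb R^{n_z}$, $x\in\mathbb R^r$ with $r\ge2$, $A_cx=\operatorname{col}(x_2,\dots,x_r,0)$, and $B_c=\operatorname{col}(0,\dots,0,1)$. All functions are smooth, and no growth condition is imposed. The gain $b=b(w)>0$ may be uncertain. The vector $\mu=\operatorname{col}(v,w,\sigma)$ lies in a known compact set $\mathbb M$ that is invariant under the exosystem.

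A *regulator of order $m$* is a system

$$
\dot\xi_c=F(\xi_c,e),\qquad u=H(\xi_c,e), \tag{2}
$$

where $F$ and $H$ are $C^1$ and $\xi_c$ ranges over an open subset of $\mathbb R^m$. This includes the state space $\mathbb R^{m-1}\times\mathbb T$, which is diffeomorphic to such a subset when $m\ge2$. A closed-loop solution is *regulated* if it exists for all $t\ge0$, stays in a compact subset of the state space, and satisfies $e(t)\to0$.

**Problem 1.** Find a regulator of least order such that, for every $\mu(0)\in\mathbb M$, the solutions from all initial states $(z(0),x(0),\xi_c(0))$ are regulated (*global regulation*), or those from some nonempty open set of initial states are regulated (*local regulation*).

**Assumption 1.** There is a smooth function $\mathbf z(\mu)$ such that $\frac{\partial\mathbf z}{\partial v}S(\sigma)v=f(\mathbf z,h(v,w),v,w)$ on $\mathbb M$.

The remaining steady states are defined by $\mathbf x_1=h$, $\mathbf x_{i+1}=\dot{\mathbf x}_i-g_i(\mathbf z,h,v,w)$, and $b\mathbf u=\dot{\mathbf x}_r-g_r(\mathbf z,h,v,w)$. Put $\bar z=z-\mathbf z$ and

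$$
\bar f(\bar z,e,\mu)=f(\bar z+\mathbf z,e+h,v,w)-f(\mathbf z,h,v,w),
$$

and define $\bar g$ in the same way.

**Assumption 2 (Minimum phase).** There is a smooth function $V$ such that, for all $\mu\in\mathbb M$,

$$
\underline\alpha_z(\|\bar z\|)\le V(\bar z)\le\overline\alpha_z(\|\bar z\|),\qquad \nabla V\cdot\bar f\le-\alpha_z(\|\bar z\|)+\gamma(e).
$$

Here $\underline\alpha_z,\overline\alpha_z,\alpha_z$ are of class $\mathcal K_\infty$, $\liminf_{s\to0^+}\alpha_z(s)/s^2>0$, and $\gamma\ge0$ is continuous with $\gamma(0)=0$.

**Assumption 3 (Nondegeneracy).** There is $n\ge2$ such that, along every exosystem trajectory in $\mathbb M$,

$$
\mathbf u(\mu(t))=\sum_{j=1}^nC_j\,\mathrm e^{\mathrm i\omega_j(\sigma)t},\qquad C_j\ne0,
$$

where the $\omega_j(\sigma)$ are real, distinct, and continuous in $\sigma$.

The zeroing polynomial $P_\sigma(s)=\prod_j(s-\mathrm i\omega_j)$ is real and has the parity of $n$. Let $k$ be the dimension of the affine hull of the polynomials $P_\sigma$ that occur. Then $k\le n/2$, and

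$$
P_\sigma=P_0+\sum_{j=1}^k\vartheta_j(\sigma)P_j, \tag{3}
$$

where $\vartheta$ is continuous and $P_1,\dots,P_k$ are linearly independent polynomials of degree less than $n$.

*Remark 1.* These are the hypotheses of [1], with $V$ taken smooth and $\mu$ restricted to a compact invariant set on which nondegeneracy holds. In particular, $v=0$ is excluded. In [1], nondegeneracy is imposed on a filtered version of $\mathbf u$. That filter has no imaginary zeros, so the two conditions are equivalent.

### 2.1. Internal model design

Let $M=-\operatorname{diag}(1,\dots,n)$, $N=\operatorname{col}(1,\dots,1)$, and $P_M(s)=\prod_{j=1}^n(s+j)$. The steady state of $\dot\eta=M\eta+N\mathbf u$ is the continuous function

$$
\eta^\star_j(\mu)=\int_{-\infty}^0\mathrm e^{jt}\,\mathbf u(\mu(t))\,dt,\qquad \mu(0)=\mu .
$$

The rational function

$$
\frac{P_\sigma(s)}{P_M(s)}=1+\sum_{j=1}^n\frac{P_\sigma(-j)}{P_M'(-j)}\,\frac1{s+j}
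$$

vanishes at every mode of $\mathbf u$. By (3), it follows that $\mathbf u=(E_0+\vartheta^{\top}E)\eta^\star$ for a known row $E_0$ and a known $k\times n$ matrix $E$ of rank $k$.

For $\xi=\operatorname{col}(\eta,\hat\vartheta)\in\mathbb R^{n+k}$ and a scalar input $\hat u$, we use the canonical internal model with a gradient estimator:

$$
\mathcal G(\xi,\hat u)=\operatorname{col}\big(M\eta+N\hat u,\ E\eta\,(\hat u-E_0\eta-\hat\vartheta^{\top}E\eta)\big).
$$

Put $\xi^\star=\operatorname{col}(\eta^\star,\vartheta)$ and $\Sigma=\xi^\star(\mathbb M)$. Let $\chi(\xi)$ be smooth, compactly supported, and equal to $(E_0+\hat\vartheta^{\top}E)\eta$ near $\Sigma$. Thus $\chi(\xi^\star)=\mathbf u$. Set $\bar\chi=\max|\chi|+\max|\mathbf u|$, and note that $|\eta_j^\star|\le\bar\chi$.

**Lemma 1.** *There are $\delta_1\in(0,1]$, $c_*\in(0,\frac12]$, and $C_*>0$ with the following property. Let $\hat e$ be a $C^1$ signal and $\ell$ a continuous signal. Suppose that, on $[t_0,t_1]$,*

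$$
\dot\xi=\mathcal G(\xi,\mathbf u+\dot{\hat e}-\ell),\qquad \|\eta-\eta^\star\|\le\delta_1,\qquad|\hat e|\le1 .
$$

*Then, for $0<c\le c_*$,*

$$
\|\xi-\xi^\star\|_c\le C_*\big(\|\xi(t_0)-\xi^\star(t_0)\|+\|\hat e\|_c+\|\ell\|_c\big).
$$

*Proof.* Put $\varphi=E\eta$, $\bar\eta=\eta-\eta^\star-N\hat e$, and $\bar\vartheta=\hat\vartheta-\vartheta-\varphi\hat e+\frac12EN\hat e^2$. On differentiation, the terms in $\dot{\hat e}$ cancel:

$$
\begin{aligned}
\dot{\bar\eta}&=M\bar\eta+MN\hat e-N\ell,\\
\dot{\bar\vartheta}&=-\varphi\varphi^{\top}(\hat\vartheta-\vartheta)-\varphi\big[\ell+(E_0+\vartheta^{\top}E)(\eta-\eta^\star)\big]-E\big[M\eta+N(\mathbf u-\ell)\big]\hat e\\
&=-\varphi\varphi^{\top}\bar\vartheta+O(\|\bar\eta\|+|\hat e|+|\ell|).
\end{aligned}
$$

Suppose that $l^{\top}\eta^\star$ vanishes on a time interval. Since every $C_j\ne0$, the function $\sum_jl_j/(s+j)$ then has $n$ distinct zeros, so $l=0$. By compactness, $\int_t^{t+1}\eta^\star\eta^{\star\top}$ is uniformly positive definite. The same holds with $\varphi^\star=E\eta^\star$ in place of $\eta^\star$.

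For a bounded $\varphi^\star$ with this property, the system $\dot{\bar\vartheta}=-\varphi^\star\varphi^{\star\top}\bar\vartheta$ is uniformly exponentially stable, with constants that depend only on these two bounds [17]. For small $\delta_1$, the stability persists when $\varphi^\star$ is replaced by $\varphi$. Variation of constants, applied first to $\bar\eta$ and then to $\bar\vartheta$, gives the estimate. ∎

### 2.2. Error dynamics

Fix $\varepsilon\in(0,\frac13]$ such that

$$
\varepsilon r\bar\chi\le\frac{\delta_1}{8\sqrt n},\qquad \varepsilon r2^rC_*\operatorname{Lip}(\chi)\le\frac12 . \tag{4}
$$

Write $(1+\varepsilon s)^{r-1}=\sum_{j=1}^ra_js^{r-j}$. Put $\beta=ba_1$, and let $\underline\beta$ and $\bar\beta$ be its minimum and maximum on $\mathbb M$.

Both of our regulators have the form

$$
\begin{gathered}
\dot\xi=\mathcal G(\xi,\chi(\xi)+\nu)+\operatorname{col}(p_1,p_2,0,\dots,0),\qquad u=\chi(\xi)+R_{r+1},\\
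R_1=0,\qquad R_{i+1}=\mathcal LR_i+a_i\nu,\quad i=1,\dots,r .
\end{gathered}\tag{5}
$$

The function $\nu$, the first-order differential operator $\mathcal L$, and the terms $p_1,p_2$ are specified in Section 3. The $R_i$ are static functions of the regulator state. Define the mismatch $d=\operatorname{col}(d_2,\dots,d_r)$ by $d_i=\dot R_i-\mathcal LR_i$, and note that $d_1=0$.

The following filter is used only in the analysis:

$$
\tilde\chi_0=\chi(\xi)-\mathbf u,\qquad \varepsilon\dot{\tilde\chi}_j=\tilde\chi_{j-1}-\tilde\chi_j,\qquad\tilde\chi_j(0)=0,\qquad j=1,\dots,r-1 .
$$

It satisfies $|\tilde\chi_j|\le\bar\chi$. Let $T_1=0$ and $T_{i+1}=\dot T_i+a_i\tilde\chi_{r-1}$. Then $T_1,\dots,T_r$ are linear in $\tilde\chi=\operatorname{col}(\tilde\chi_1,\dots,\tilde\chi_{r-1})$, and $T_{r+1}=\tilde\chi_0$.

The variables $X_i=x_i-\mathbf x_i-b(R_i+T_i)$ satisfy $X_1=e$ and, with $X_{r+1}=0$,

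$$
\dot X_i=X_{i+1}+\bar g_i+ba_i(\nu+\tilde\chi_{r-1})-bd_i .
$$

Setting $Y_i=X_i-(a_i/a_1)e$ for $i=2,\dots,r$ gives

$$
\begin{gathered}
\dot{\bar z}=\bar f(\bar z,e,\mu),\qquad \dot Y=A_YY+\Delta(\bar z,e,\mu)-bd,\qquad \dot e=\beta\nu+q,\\
q=\beta(\tilde\chi_{r-1}+\ell),\qquad \ell=\beta^{-1}\big(Y_2+(a_2/a_1)e+\bar g_1\big).
\end{gathered}\tag{6}
$$

Here $(A_YY)_i=Y_{i+1}-(a_i/a_1)Y_2$ with $Y_{r+1}=0$, so every eigenvalue of $A_Y$ equals $-1/\varepsilon$. The function $\Delta$ is smooth, and $\Delta(0,0,\mu)=0$.

Finally, put $\hat e=e/\beta+\varepsilon\sum_{j=1}^{r-1}\tilde\chi_j$. The derivative of this sum telescopes, and we obtain

$$
\chi+\nu=\mathbf u+\dot{\hat e}-\ell,\qquad |\hat e|\le\frac{|e|}{\underline\beta}+\frac{\delta_1}{8\sqrt n}. \tag{7}
$$

With $\bar\eta_j=\eta_j-\eta_j^\star-\hat e$ and $p_j=0$ for $j\ge3$, it follows that

$$
\dot{\bar\eta}_j=-j\bar\eta_j-j\hat e-\ell+p_j. \tag{8}
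$$

The correction $\nu$ will be generated by a scalar register $\zeta$ in such a way that

$$
\dot e=-\alpha_1(t)\zeta+q,\qquad\dot\zeta=\alpha_2(t)(e-\zeta),\qquad \alpha_1,\alpha_2\ge0 . \tag{9}
$$

A *cycle* is a time interval consisting of a first part on which $\alpha_1=0$ and a second part on which $\alpha_2=0$, with $\int\alpha_1\le1$. Either part may be empty. The cycle is *regular* if $\int\alpha_2\ge\ln6$ and $\int\alpha_1\ge\beta_0$, where $\beta_0=\underline\beta/(4\bar\beta)$. Put

$$
\varrho=\max\{|e|,|\zeta|/2\},\qquad \kappa=1-\beta_0/2 .
$$

**Lemma 2.** *In the norm $\varrho$, the transition matrix of (9) has norm at most $3$ over any cycle and at most $\kappa$ over a regular cycle.*

*Proof.* Let $A_1=\int\alpha_1$ and $A_2=\exp(-\int\alpha_2)$. The transition is

$$
\zeta^+=(1-A_2)e+A_2\zeta,\qquad e^+=e-A_1\zeta^+ .
$$

Hence $|\zeta^+|/2\le(1+A_2)\varrho/2$ and $|e^+|\le(1-A_1+3A_1A_2)\varrho$. Both factors are at most $3$. For a regular cycle, they are at most $7/12$ and $1-\beta_0/2$, respectively, and $7/12<\kappa$. ∎

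Let $\mathcal E=\operatorname{col}(\bar z,Y,\tilde\chi,\xi-\xi^\star,e,\zeta)$.

**Lemma 3.** *There are positive constants $\delta_0,\tau_0,c,C$, independent of $\nu$ and $\mathcal L$, with the following property. Suppose that (9) holds on $[t_0,t_1]$ and that, on this interval,*

1. *$d=0$ and $p_1=p_2=0$;*
2. *$\|\bar z\|+\|Y\|+|e|\le\delta_0$ and $\|\eta-\eta^\star\|\le\delta_1$;*
3. *there is a partition into cycles of length at most $\tau_0$, all regular except possibly the first and the last.*

*Then $\|\mathcal E\|_c\le C\|\mathcal E(t_0)\|$.*

*Proof.* Let $\Pi\ge0$ be the Hessian of $V$ at $0$, and let $A_z(\mu)=\partial_{\bar z}\bar f(0,0,\mu)$. The quadratic terms in Assumption 2, with $e=0$, give $\bar z^{\top}\Pi A_z\bar z\le-c'\|\bar z\|^2$ for some $c'>0$. This forces $\Pi>0$.

Use the norm defined by $\Pi$ for $\bar z$, and then the fact that $A_Y$ is Hurwitz. For small $\delta_0\le\underline\beta/2$ and small $c\le c_*$, we obtain

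$$
\|\bar z\|_c+\|Y\|_c+\|\ell\|_c\le C'(\|\mathcal E(t_0)\|+\|e\|_c).
$$

In this proof, $C'$ denotes constants that do not depend on $\tau_0$.

Since $c\varepsilon\le\frac12$, we have $\|\tilde\chi_j\|_c\le|\tilde\chi_j(t_0)|+2\|\tilde\chi_{j-1}\|_c$. Therefore

$$
\|\hat e\|_c\le\|e\|_c/\underline\beta+\varepsilon r2^r\big(\|\mathcal E(t_0)\|+\operatorname{Lip}(\chi)\|\xi-\xi^\star\|_c\big).
$$

Lemma 1 applies by (7), and (4) allows the last term to be absorbed. Thus

$$
\|\xi-\xi^\star\|_c+\|\tilde\chi\|_c+\|q\|_c\le C'(\|\mathcal E(t_0)\|+\|e\|_c).
$$

By Lemma 2, the transition matrix of (9) from $s$ to $t$ has norm at most $9\kappa^{(t-s)/\tau_0-2}$. If $\ln(1/\kappa)\ge2c\tau_0$, this gives

$$
\|\varrho\|_c\le C'\big(\varrho(t_0)+\tau_0\|q\|_c\big).
$$

For small $\tau_0$, the last two estimates imply $\|\varrho\|_c\le C'\|\mathcal E(t_0)\|$, and the claim follows. ∎

The final lemma uses the technique of changing supply functions [16].

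**Lemma 4.** *There are a locally Lipschitz proper function $W(\bar z,Y)\ge0$, a constant $C_W>0$, and a smooth function $\gamma_1\ge0$ that vanishes on $[-1,1]$, such that, along (6),*

$$
D^+W\le-W-|\hat e|-|\ell|+\gamma_1(e)+C_W(1+\|d\|). \tag{10}
$$

*Proof.* Since $1/\varepsilon\ge3$, there is a quadratic norm $\|\cdot\|_*$ for which

$$
D^+\|Y\|_*\le-2\|Y\|_*+\|\Delta-bd\|_* .
$$

Scale it so that $\|Y\|_*\ge|Y_2|/\underline\beta$. By (6), (7), and compactness of $\mathbb M$, there are a smooth nondecreasing function $F_1\ge1$ and a continuous function $F_2$ such that

$$
D^+\|Y\|_*\le-\|Y\|_*-|\hat e|-|\ell|+F_1(V)+F_2(e)+\|bd\|_* .
$$

Let $\alpha_0=\alpha_z\circ\overline\alpha_z^{-1}$. Define $\rho$ by $\rho(0)=0$ and $\rho'=2(\rho+F_1)/\alpha_0(1)$. If $V\ge1$ and $\alpha_0(V)\ge2\gamma(e)$, then $\frac{d}{dt}\rho(V)\le-\rho(V)-F_1(V)$. Otherwise, $V$ is bounded by a continuous function of $e$.

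In both cases, $\frac{d}{dt}\rho(V)\le-\rho(V)-F_1(V)+F_3(e)$ for a continuous function $F_3$. Take $W=\rho(V)+\|Y\|_*$. Choose $C_W$ and $\gamma_1$ so that $\|bd\|_*\le C_W\|d\|$ and $F_2+F_3\le C_W+\gamma_1$. ∎

## 3. Main Results

Fix smooth functions $\phi,\psi\ge0$ on $\mathbb T$ such that

$$
\operatorname{supp}\phi\subset(0,\tfrac12),\qquad \operatorname{supp}\psi\subset(\tfrac12,1),\qquad \int\phi=\ln6,\qquad\int\psi=1/\bar\beta .
$$

### 3.1. Global regulation with $n+k+2$ states

The design parameters are chosen in the following order. First, set

$$
\begin{aligned}
K_0&=2+\bar\chi+1/\underline\beta+C_W, & K_1&=13+2\bar\chi+12/\bar\beta,\\
K&=4K_1, & \Lambda&=K(\bar\chi+4)+\bar\chi+1 .
\end{aligned}
$$

Next, choose $0<\tau\le\min\{\tau_0,\frac14\}$ with the following property. If $d(t)=0$ for all large $t$ and $\limsup\varrho\le12\tau/(1-\kappa)$, then, for all large $t$,

$$
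\varrho\le\tfrac12,\qquad\|\bar z\|+\|Y\|+|e|\le\delta_0,\qquad|\hat e|+|\ell|\le\frac{\delta_1}{4\sqrt n}. \tag{11}
$$

Such a $\tau$ exists by (7), because the $(\bar z,Y)$-cascade in (6) is input-to-state stable with respect to $e$, uniformly in $\mu$.

For $s\ge1$, let $Q(s)$ be the maximum of $|q|$ subject to $W\le(K_0+1)s$, $|e|\le s$, $|\tilde\chi_{r-1}|\le\bar\chi$, and $\mu\in\mathbb M$. Let $s_\chi$ be the maximum of $|\eta_2|$ on $\operatorname{supp}\chi$. Choose a smooth nondecreasing function $\Gamma:\mathbb R\to[1/\tau,\infty)$ that is constant on $(-\infty,\Lambda+s_\chi+2]$ and satisfies

$$
\Gamma(s)\ge Q(s)/\tau,\qquad\Gamma(s)\ge\max_{|e|\le s}\gamma_1(e)\qquad(s\ge1).
$$

Let $\Psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the static functions

$$
\Omega=\sqrt{1+\eta_1^2+e^2+\zeta^2},\qquad\lambda=\eta_2+\Lambda,\qquad L=\Gamma(\lambda+1),\qquad L_1=\Gamma(\Omega)\Psi(\Omega-\lambda).
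$$

The regulator has state $(\xi,\zeta,\theta)\in\mathbb R^{n+k+1}\times\mathbb T$ and consists of (5) together with

$$
\begin{aligned}
\dot\theta&=L+L_1, & \dot\zeta&=(L+L_1)\phi(\theta)(e-\zeta),\\
\nu&=-L\psi(\theta)\zeta, & \mathcal L&=L\,\partial_\theta+(\nu-2\eta_2)\,\partial_{\eta_2},\\
p_1&=\gamma_1(e)+L_1B, & p_2&=(L+L_1)\phi(\theta)(K\Omega-\lambda)^2\,\Psi(K\Omega-\lambda).
\end{aligned}\tag{12}
$$

The vector $R=\operatorname{col}(R_2,\dots,R_r)$ depends only on $(\theta,\zeta,\eta_2)$. In (12),

$$
B=C_W\,\psi_1(\theta)\sqrt{1+\|\partial_\theta R\|^2},
$$

where $\psi_1\ge0$ is smooth, supported in $(\frac12,1)$, and equal to $1$ on $\operatorname{supp}\psi$.

During a large transient, $p_1$ makes $\eta_1$ a norm estimate and $p_2$ makes $\eta_2$ a gain. The term $L_1$ speeds up the clock when this gain is too small. We will show that all three terms vanish after a finite time.

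**Theorem 1.** *Under Assumptions 1–3, the smooth regulator (5), (12), of order $n+k+2$, achieves global regulation. Along every solution, $(z-\mathbf z,\ x-\mathbf x,\ \xi-\xi^\star,\ \zeta)$ tends to zero exponentially. The set where this vector vanishes is locally exponentially stable, uniformly in $\mu(0)\in\mathbb M$.*

*Proof.* **Step 1: Basic estimates.** The function $R$ vanishes on the open set $\{\theta\notin\operatorname{supp}\psi\}$, which contains every point where $\dot\zeta\ne0$ or $p_2\ne0$. On the open set $\{\eta_2<s_\chi+1\}$, which contains $\operatorname{supp}\chi$, the gain $L$ is constant and $R$ does not depend on $\eta_2$. The chain rule therefore gives

$$
d=L_1\,\partial_\theta R,\qquad C_W\|d\|\le L_1B .
$$

By (8) and (10), $D^+(W-\bar\eta_1)\le-(W-\bar\eta_1)+C_W$. With $c_0=|W(0)-\bar\eta_1(0)|$, it follows that

$$
W\le K_0\Omega+c_0\mathrm e^{-t}. \tag{13}
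$$

The definitions of $L$ and $L_1$ give $\dot\theta\ge\Gamma(\Omega)\ge1/\tau$. By (13), $|q|\le\tau\Gamma(\max\{\Omega,c_0\mathrm e^{-t}\})$. Put $I_0=\Gamma(c_0)$ and $t_*=\ln(1+c_0)$. Then

$$
|q|\le I_0\dot\theta\quad\text{for all }t,\qquad |q|\le\tau\dot\theta\quad\text{for }t\ge t_* . \tag{14}
$$

The times at which $\theta=0$ divide the solution into *turns* of length at most $\tau$. The first turn may be incomplete. Equation (9) holds with $\alpha_1=\beta L\psi\le\beta\dot\theta\psi$ and $\alpha_2=\dot\theta\phi$, so every turn is a cycle.

**Step 2: There is no escape within a turn.** By Lemma 2 and (14), $\varrho$ is bounded during a turn, and hence so is $\int|\nu|$.

In the first half, where $\theta\in[0,\frac12]$, we have $p_1=\gamma_1(e)$. Thus $\eta_1$ and $\Omega$ are bounded. So is $\eta_2$, because $p_2\ge0$ and $p_2=0$ when $\lambda\ge K\Omega$.

In the second half, $p_2=0$, so $\eta_2$ and $B$ are bounded. Since $\int L_1\le1$, so is $\eta_1$.

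Now (13) bounds $(\bar z,Y)$, and hence $x$. The other $\eta_j$ and $\hat\vartheta$ satisfy linear equations with bounded coefficients. Therefore every turn is completed.

**Step 3: Interruptions occur only at a bounded level.** Consider a full turn $[t_a,t_b]$, and let $\theta(t_m)=\frac12$. Put

$$
I=\int_{t_a}^{t_b}|q|,\qquad J=\int_{t_a}^{t_b}|\nu|,\qquad\Omega_0=\min_{[t_a,t_m]}\Omega\ge1 .
$$

Call the turn *interrupted* if $\Omega\ge\lambda$ at some time in $[t_m,t_b]$. In that case, let $t'$ be the first such time, and call $[t',t_b]$ the *tail*. Otherwise, put $t'=t_b$. An uninterrupted turn is regular, since $\dot\theta=L$ on its second half.

On $[t_a,t']$, we have $L_1B=0$, so $d=0$ and $p_1=\gamma_1(e)\le\dot\theta$. Starting from a time at which $\Omega=\Omega_0$, we obtain, for $t\in[t_m,t']$,

$$
\varrho(t)\le3(\Omega_0+I),\qquad J\le\frac{|\zeta(t_m)|}{\bar\beta}\le\frac{6(\Omega_0+I)}{\bar\beta},\qquad|\eta_1(t)|\le\Omega_0+\bar\chi+J+1 .
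$$

Since $\Omega\le1+|\eta_1|+3\varrho$, these bounds give

$$
\Omega(t)+J+\bar\chi+1\le K_1(\Omega_0+I),\qquad t\in[t_m,t']. \tag{15}
$$

To bound $\lambda$ from below, define

$$
U(t)=K\Omega_0-\lambda(t)-(2K\Omega_0+\bar\chi)(t-t_a)-\int_{t_a}^t|\nu| .
$$

Whenever $U\ge1$, we have $\eta_2\le K\Omega_0$, and hence $\dot U\le-p_2\le0$. In the first half of the turn, $U\ge1$ also implies $K\Omega-\lambda\ge U$, so that $\dot U\le-\dot\theta\phi(\theta)U^2$.

If $U(t_m)>1$, then $U>1$ throughout the first half. Integration would give $1/U(t_m)\ge\ln6>1$, a contradiction. Thus $U\le1$ on $[t_m,t_b]$. Since $\tau\le\frac14$, this yields $\lambda\ge\frac12K\Omega_0-\bar\chi-J-1$ there. Together with (15),

$$
\lambda(t)-\Omega(t)\ge K_1(\Omega_0-I),\qquad t\in[t_m,t']. \tag{16}
$$

An interrupted turn must therefore have $\Omega_0\le I$. This has two consequences.

(a) No turn that starts after $t_*$ is interrupted, because then $I\le\tau<1$.

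(b) In any interrupted turn, $\Omega_0\le I\le I_0$. By (15) and (16), both $\Omega(t')$ and $|\lambda(t')|$ are at most $2K_1I_0$. The second-half estimates of Step 2 then bound $e$, $\zeta$, $\eta_2$, $B$, and $\eta_1$ on the tail in terms of $I_0$ and the design. Hence $\Omega$ has one common bound on all tails.

**Step 4: Global existence.** An uninterrupted turn satisfies $\varrho(t_b)\le\kappa\varrho(t_a)+3I_0$. Together with (b) and Lemma 2, this bounds $\varrho$ on the whole interval of existence.

On the tails, $W$ and $\bar\eta_1$ are bounded by (b) and (13). At all other times after the first turn, $d=0$ and $p_1=\gamma_1(e)$. Inequality (10) therefore bounds $W$, and hence $\ell$.

Equation (8) then bounds $\eta_j$ for $j\ne2$, and hence $\Omega$. It also bounds $\eta_2$, because $p_2\ge0$ vanishes when $\lambda\ge K\Omega$. Thus $\dot\theta$, $R$, $x$, and $u$ are bounded. The turns cannot accumulate, so the solution exists for all $t\ge0$.

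**Step 5: Convergence.** By (a), for large $t$ we have $d=0$ and all turns are regular. Lemma 2 and (14) give $\limsup\varrho\le12\tau/(1-\kappa)$. Hence (11) holds eventually, and then $p_1=0$.

By (8), (11), and $p_2\ge0$, eventually $|\eta_1-\eta_1^\star|\le1$ and $\eta_2-\eta_2^\star\ge-1$. Then $\Omega\le\bar\chi+4$, and the choice of $\Lambda$ gives $\lambda\ge K\Omega$. Consequently $p_2=L_1=0$.

Applying (8) once more gives $\limsup\|\eta-\eta^\star\|\le\delta_1/2$. Lemma 3 now applies on $[t_0,t_1]$ for some $t_0$ and every $t_1>t_0$, so $\mathcal E\to0$ exponentially. In particular, $\hat\vartheta$ is bounded. Since $R=0$ when $\zeta=0$, also $x-\mathbf x\to0$ exponentially.

For small $\|\mathcal E\|$, we have $|e|\le1$ and $\lambda\ge K\Omega$, so $p_1=p_2=L_1=0$. Near zero, $\|\mathcal E\|$ is equivalent to the norm of $(z-\mathbf z,x-\mathbf x,\xi-\xi^\star,\zeta,\tilde\chi)$, and $\tilde\chi(0)=0$. By Lemma 3, a solution with sufficiently small $\mathcal E(0)$ cannot leave this neighborhood and decays exponentially. This proves the stability claim. ∎

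The construction also accommodates the nonadaptive internal model of [1, 2].

**Corollary 1.** *Under Assumptions 1–3, a smooth regulator of order $2n+2$ with no parameter estimator achieves global regulation.*

*Proof.* Take $\xi=\eta\in\mathbb R^{2n}$, $M=-\operatorname{diag}(1,\dots,2n)$, and $N=\operatorname{col}(1,\dots,1)$. In companion coordinates, $\eta^\star=\operatorname{col}(p,\dot p,\dots,p^{(2n-1)})$, where $p$ is the steady-state solution of $P_M(\frac d{dt})p=\mathbf u$.

As in [2], the Hankel matrix $(p^{(i+j)})_{0\le i,j<n}$ is nonsingular. Indeed, it is the product of a Vandermonde matrix, a nonsingular diagonal matrix, and the transposed Vandermonde matrix. Its inverse determines the coefficients of $P_\sigma$, then $p^{(2n)}$, and then $\mathbf u$, as smooth functions of $\eta^\star$.

A cutoff gives a smooth, compactly supported $\chi$ with $\chi(\eta^\star)=\mathbf u$. Lemma 1 reduces to its $\bar\eta$-equation, and the other proofs are unchanged, with $2n$ in place of $n$. ∎

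### 3.2. Local regulation with $n+k+1$ states

Near the steady state, the internal model oscillates and can itself serve as the clock.

**Theorem 2.** *Under Assumptions 1–3, there is a smooth regulator with state $(\xi,\zeta)\in\mathbb R^{n+k+1}$ for which the steady state $(z,x,\xi,\zeta)=(\mathbf z,\mathbf x,\xi^\star,0)$ is locally exponentially stable, uniformly in $\mu(0)\in\mathbb M$.*

*Proof.* For $\hat\vartheta$ near the compact set of true parameters, the polynomial $\hat P=P_0+\sum_j\hat\vartheta_jP_j$ has a unique root $s_+$ of largest imaginary part. This root is simple and smooth in $\hat\vartheta$, and $\omega_+=\operatorname{Im}s_+>0$. Define $l(\hat\vartheta)\in\mathbb C^n$ and $Z(\xi)$ by

$$
\sum_{j=1}^n\frac{l_j}{s+j}=\frac{\hat P(s)}{(s-s_+)P_M(s)},\qquad Z(\xi)=l(\hat\vartheta)^{\top}\eta .
$$

On $\Sigma$, this filter removes every mode of $\mathbf u$ except the highest. By Assumption 3, $Z(\xi^\star(t))$ is a nonzero multiple of $\mathrm e^{\mathrm i\omega_+t}$.

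For a positive integer $j_0$, define near $\Sigma$

$$
\theta(\xi)=\frac{j_0\arg Z(\xi)}{2\pi}\in\mathbb T,\qquad L(\xi)=\frac{j_0\,\omega_+}{2\pi}.
$$

Multiply $L$ by a cutoff that equals $1$ near $\Sigma$ and is supported where $\theta$ is defined. In (5), take $p_1=p_2=0$ and

$$
\nu=-\tfrac12L\psi(\theta)\zeta,\qquad\dot\zeta=2L\phi(\theta)(e-\zeta),\qquad\mathcal L=\mathcal G(\xi,\chi+\nu)\cdot\nabla_\xi .
$$

Each $R_i$ is supported where $\theta\in\operatorname{supp}\psi$, and $\dot\zeta=0$ there. Hence $d=0$ identically. Also, $R_i=0$ when $\zeta=0$.

The derivative $\dot\theta=\mathcal L\theta$ is continuous in $(\xi,\zeta)$ and equals $L$ on $\Sigma\times\{0\}$. Thus $\frac12L\le\dot\theta\le2L$ for small $\|\mathcal E\|$. In (9), this gives

$$
\tfrac14\beta\dot\theta\psi\le\alpha_1\le\beta\dot\theta\psi,\qquad\alpha_2\ge\dot\theta\phi .
$$

Every full turn of $\theta$ is therefore a regular cycle, and its length is at most $\tau_0$ when $j_0$ is large. Lemma 3 now gives the conclusion, as in the last paragraph of the proof of Theorem 1. ∎

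### 3.3. Lower bounds

Fix $n\ge2$, $0\le k\le n/2$, and $r\ge2$. Consider

$$
\begin{gathered}
\dot x_1=x_1+x_2,\qquad\dot x_i=x_{i+1}\quad(1<i<r),\qquad\dot x_r=u-\mathbf u,\qquad e=x_1,\\
\mathbf u=v_0+\sum_{j=1}^{\lfloor n/2\rfloor}\operatorname{Re}v_j,\qquad\dot v_j=\mathrm i\sigma_jv_j,\qquad1\le|v_j|\le2 .
\end{gathered}\tag{17}
$$

The constant $v_0\in[1,2]$ is present only when $n$ is odd. The frequencies $\sigma_1,\dots,\sigma_k$ range over disjoint compact intervals of positive length in $(0,\infty)$. The other frequencies are fixed, distinct, positive, and outside these intervals.

Thus $\mathbb M$ is a compact subset of $\mathbb R^{n+k}$ of positive measure, and Assumptions 1–3 hold with the given $n$ and $k$.

**Theorem 3.** *Let (2) be any $C^1$ regulator of order $m\le n+k$ for (17). For almost every $\mu(0)\in\mathbb M$, the initial states $(x(0),\xi_c(0))$ of regulated solutions form a set of Lebesgue measure zero.*

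*Proof.* By adding constant states, we may assume that $m=n+k$. By countable exhaustion, it suffices to consider solutions for which $\xi_c$ stays in a fixed compact set $\mathcal K$ and $x$ stays in a fixed ball. Let $\Phi_t$ be the local flow of $F(\cdot,0)$, and let $\mathcal S_t$ be the exosystem flow on $\mathbb R^{n+k}$. Note that $\det D\mathcal S_t=1$.

**Step 1: The regulator states that generate steady-state inputs.** Let $\mathcal Z$ be the set of points $\xi_c$ whose complete $\Phi$-orbit lies in $\mathcal K$ and for which there is $\mu\in\mathbb M$ with

$$
H(\Phi_t\xi_c,0)=\mathbf u(\mathcal S_t\mu)\qquad\text{for all }t\in\mathbb R. \tag{18}
$$

The signal in (18) determines $\mu$, and the set of pairs $(\xi_c,\mu)$ is compact. Hence $\mu=G(\xi_c)$ for a continuous map $G$ on the compact invariant set $\mathcal Z$, and $G\circ\Phi_t=\mathcal S_t\circ G$.

The partial derivatives of $\mathbf u(\mathcal S_t\mu)$ with respect to $\mu$ are the functions $\cos\sigma_jt$ and $-\sin\sigma_jt$, the functions $t\operatorname{Re}(\mathrm iv_j\mathrm e^{\mathrm i\sigma_jt})$ for $j\le k$, and the constant $1$ if $n$ is odd. They are linearly independent. Sampling $\mathbf u(\mathcal S_t\mu)$ at $m$ suitable times is therefore a local diffeomorphism in $\mu$.

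Compose its local inverse with the corresponding samples of the left side of (18). This shows that $G$ agrees, near each point of $\mathcal Z$, with a $C^1$ map on an open subset of $\mathbb R^m$. Finitely many such maps with bounded derivatives suffice to cover $\mathcal Z$.

**Step 2: The regulator does not contract volume.** Two $C^1$ maps that agree on a set have the same derivative at its Lebesgue density points. Hence $DG$ is well defined and bounded at the density points of $\mathcal Z$. The flow $\Phi_t$ preserves these points, and at each of them

$$
DG(\Phi_t\xi_c)\,D\Phi_t(\xi_c)=D\mathcal S_t\,DG(\xi_c).
$$

Call $\xi_c\in\mathcal Z$ *good* if it is a density point and $\det DG(\xi_c)\ne0$. Taking determinants gives

$$
\inf_{t}\det D\Phi_t(\xi_c)>0\qquad\text{for every good }\xi_c. \tag{19}
$$

The image under $G$ of the points that are not good lies in a Borel null set $\mathcal N$. For the points that are not density points, this follows from the Lebesgue density theorem and the local Lipschitz property of $G$. For the others, it follows from Sard's theorem for $C^1$ maps between spaces of equal dimension.

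The orbit closure of $\mu$ is a torus with a unique invariant probability measure $\mathfrak h_\mu$. For fixed $\sigma$, this measure is induced by the Haar measure of a compact group of rotations of $v$. These rotations preserve Lebesgue measure, so Fubini's theorem gives $\mathfrak h_\mu(\mathcal N)=0$ for almost every $\mu$. Fix such a $\mu=\mu(0)$.

**Step 3: The closed loop expands volume.** Take a regulated solution confined to the fixed compact sets. Its $\omega$-limit set consists of complete trajectories with $e\equiv0$. By (17), these satisfy $x\equiv0$ and (18).

Every weak limit $\mathfrak m$ of the time averages of the solution is an invariant probability measure on this limit set. Its exosystem marginal is $\mathfrak h_\mu$, so $\xi_c$ is good $\mathfrak m$-almost everywhere. Liouville's formula, Birkhoff's theorem, and (19) give

$$
\int\operatorname{div}_{\xi_c}F(\xi_c,0)\,d\mathfrak m\ge0 .
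$$

Because $r\ge2$, the input $H(\xi_c,x_1)$ does not depend on $x_r$. The divergence of the closed-loop vector field in $(x,\xi_c)$ is therefore $1+\operatorname{div}_{\xi_c}F(\xi_c,e)$. It follows that the Jacobian determinant $\mathcal J_t$ of the closed-loop flow along the solution satisfies

$$
\liminf_{t\to\infty}\ t^{-1}\ln\mathcal J_t\ge1 .
$$

Let $\mathcal B$ be the Borel set of initial states of these solutions. The flow maps $\mathcal B$ injectively into a fixed compact set, so $\int_{\mathcal B}\mathcal J_t$ is bounded in $t$. Since $\mathcal J_t\to\infty$ at every point of $\mathcal B$, Fatou's lemma shows that $\mathcal B$ has measure zero. ∎

Theorems 1–3 give the following answer to Problem 1.

**Corollary 2.** *Fix $n\ge2$, $0\le k\le n/2$, and $r\ge2$. In the worst case over systems (1) satisfying Assumptions 1–3, the least order of a $C^1$ regulator is exactly $n+k+1$ for local regulation. For global regulation, it is $n+k+1$ or $n+k+2$.*

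The next elementary observation shows why this saving cannot be seen in the classical theory, which stabilizes an equilibrium at $v=0$.

**Proposition 1.** *Let $P$ be a real monic polynomial of degree $n$ with distinct imaginary roots, and let $P_r$ be the polynomial part of $s^{n+r}/P(s)$. Consider the plant*

$$
P_r(\tfrac d{dt})\,e=u-\mathbf u,\qquad P(\tfrac d{dt})\,\mathbf u=0 .
$$

*Suppose that a $C^1$ regulator gives an exponentially stable equilibrium when $\mathbf u=0$. Suppose also that $e\to0$ from this equilibrium for every sufficiently small $\mathbf u$. Then its order is at least $n+r-1$.*

*Proof.* Let $N_c/D_c$ be the transfer function of the linearized regulator, where $D_c$ is its characteristic polynomial. Then $\deg D_c=m$ and $\deg N_c\le m$. The closed-loop polynomial $P_{cl}=P_rD_c-N_c$ is Hurwitz, and the transfer function from $\mathbf u$ to $e$ is $-D_c/P_{cl}$.

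By exponential stability, the response to a signal of size $\delta$ differs from the linearized response by $o(\delta)$, uniformly in $t\ge0$. Regulation therefore forces $D_c=PD_1$, with $\deg D_1=m-n$.

Since $\deg(P_rP-s^{n+r})<n$, the polynomial $P_{cl}$ equals $s^{n+r}D_1$ plus terms of degree at most $m$. If $m\le n+r-2$, its coefficient of $s^{n+r-1}$ vanishes. This is impossible for a Hurwitz polynomial of degree $m+r\ge n+r$. ∎

*Remark 2.* When $k=0$, the proof of Theorem 1 does not use $C_j\ne0$. For $n\ge2$, the plant of Proposition 1 therefore has a global regulator of order $n+2$ for any bounded family of signals, including zero. Its attractor at $\mathbf u=0$ is a periodic orbit on which the plant is at rest.

## 4. Application to Duffing's System

Consider the Duffing benchmark of [1], with a disturbance in phase with the reference and an actuator of arbitrary order:

$$
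\ddot y+c_3\dot y+c_1y+c_2y^3=u_a+w\operatorname{Re}v,\qquad A(\tfrac d{dt})u_a=u,\qquad e=y-\operatorname{Re}v .
$$

Here $\dot v=\mathrm i\sigma v$, $\sigma\in[0.1,1]$, and $c_2c_3\ne0$. The parameter $w$ ranges over a compact real interval, and $|v|$ ranges over a compact subset of $(0,\infty)$. The polynomial $A$ is monic and Hurwitz of degree $r-2$.

Applying $A(\frac d{dt})$ to the first equation gives the form (1) with $n_z=0$. The steady-state input is

$$
\mathbf u=\operatorname{Re}\Big[A(\mathrm i\sigma)\big(c_1-\sigma^2-w+\tfrac34c_2|v|^2+\mathrm ic_3\sigma\big)v+\tfrac14c_2A(3\mathrm i\sigma)v^3\Big].
$$

Neither harmonic vanishes, and $P_\sigma=s^4+10\sigma^2s^2+9\sigma^4$. Hence $n=4$ and $k=2$.

The design of [1] has $8+r$ states. Theorem 1 gives global regulation with $8$ states, and Theorem 2 gives local exponential regulation with $7$, whatever the order of the actuator. Corollary 2 concerns the worst case, so it does not assert that these numbers are minimal for this particular plant.

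## 5. Conclusion

For minimum-phase output-feedback systems with compact uncertainty and a nondegenerate harmonic steady-state input, the order of a smooth regulator need not depend on the relative degree. Beyond the $n+k$ states of the internal model, one state is necessary in the worst case and sufficient for local regulation. Two are sufficient for global regulation.

We have not determined whether the second state can be removed globally. The gains and clock speeds of our regulators do depend on $r$ and may be very large, and we make no claim about input size or sensitivity to noise.
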